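# Reaching the dry friction threshold: sharp complexity bounds for first-order methods

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** In an infinite-dimensional Hilbert space, let $f$ be convex with $L$-Lipschitz gradient. The equilibria of the gradient dynamic with dry friction studied by Adly and Attouch are the points where $\|\nabla f\|\le r$. We determine how fast any first-order method, deterministic or randomized, can find them. Suppose that the initial gap in value is at most $\Delta$, and that an equilibrium lies within distance $R$, where $r/L\le R\le\Delta/r$. The worst-case number of oracle calls needed to find an equilibrium is then of order
$$\frac{\sqrt{L\Delta}}{r\sqrt{1+\ln(\Delta/(rR))}}.$$
Thus a nearby equilibrium saves exactly the square root of a logarithm, whereas for quadratic functions it saves a power. We obtain the complexity for every tolerance $\varepsilon\in[0,r]$ above the threshold. For anisotropic friction, with no bound on the gap, we prove matching worst-case bounds over the friction sets with given inner and outer radii. Every exponent of $1/\varepsilon$ between $1/4$ and $1$ occurs.

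**Mathematics Subject Classifications:** 37N40, 65K05, 68Q25, 90C25.

**Key words and phrases:** dry friction; oracle complexity; lower bounds; small gradients; proximal methods.

## 1 Introduction and preliminary results

Dry friction links nonsmooth mechanics with the stopping rules of optimization: a system stays at rest when the driving force is below a threshold. Adly and Attouch [1] study the equation
$$(\mathrm{DRYGRAD})\qquad \dot z(t)+\partial\phi(\dot z(t))+\nabla f(z(t))\ni0$$
with $\phi=r\|\cdot\|$. Its equilibria are the points where $\nabla f$ belongs to the *friction set* $K=-\partial\phi(0)$. They measure progress by $\operatorname{dist}(\nabla f,K)$, and accelerate by time scaling and averaging [7]. They leave algorithms, and a fuller account of the convergence of gradients, to further research. We ask how fast this distance can be reduced by any algorithm.

Throughout, $\mathcal H$ is a separable infinite-dimensional real Hilbert space with closed unit ball $\mathbb B$. The set $K$ is nonempty, closed and convex, with support function $\sigma_K$. The starting point is $0$, and we assume
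$$(\mathcal A)\quad\begin{cases}f:\mathcal H\to\mathbb R\text{ is convex and bounded below, and }\nabla f\text{ is }L\text{-Lipschitz};\\ f(0)-\inf f\le\Delta;\\ \text{some }\bar x\text{ with }\|\bar x\|\le R\text{ satisfies }\bar g:=\nabla f(\bar x)\in K.\end{cases}$$
The value $\Delta=\infty$ means that no bound on the gap is given.

A *method* knows $K$ and the parameters. It requests $(f(x),\nabla f(x))$ at points chosen adaptively by measurable, possibly randomized, rules. It then returns a point. Only these oracle calls are counted. Let $N_K(\varepsilon)$ be the least number of calls with which some method achieves
$$\operatorname{dist}(\nabla f(x),K)\le\varepsilon$$
with probability at least $1/2$, for every $f$ satisfying $(\mathcal A)$. All our upper bounds are deterministic. Constants in $O(\cdot)$ and $\asymp$ are universal unless stated otherwise.

Our main result, Theorem 3.1, concerns the friction set $K=r\mathbb B$ of [1]. For $0\le\varepsilon\le r$ and $r/L\le R\le\Delta/r<\infty$,
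$$1+N_K(\varepsilon)\asymp\Theta:=\min\left\{\frac{\sqrt{LR}}{(r\varepsilon)^{1/4}},\ \frac{\sqrt{L\Delta}}{r\sqrt\lambda}\right\},\qquad\lambda:=1+\ln\frac{\Delta}{rR}.\tag{1.1}$$
The first term is infinite when $\varepsilon=0$.

Theorem 4.1 treats general friction sets with $\Delta=\infty$. Suppose that a ball of radius $a$ rolls inside $K$, and that $K$ rolls inside a ball of radius $b$. As $\varepsilon\to0$ with the other parameters fixed, the worst case in each class is as follows.

| Friction set | Order of $N_K(\varepsilon)$ |
|---|---|
| smooth and strongly convex ($a>0$, $b<\infty$) | $\varepsilon^{-1/4}$ |
| smooth ($a>0$) | $\varepsilon^{-1/2}$ |
| strongly convex ($b<\infty$) | $\varepsilon^{-3/4}$ |
| arbitrary | $\varepsilon^{-1}$ |

The dual argument of [1, Theorems 3.2 and 5.1] uses only the convexity of the ball, and gives a distance $o(1/s)$ at accelerated time $s$. At that level of generality, the last line shows that no algorithm has a better worst-case exponent.

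### 1.1 Some historical facts

#### 1.1.1 Dry friction

Finite-time stabilization under dry friction, and the associated algorithms, are studied in [2, 3, 4]. These works analyze particular dynamics. The energy estimate in [1, Theorem 2.1] bounds the length of a trajectory of (DRYGRAD) by $\Delta/r$. An equilibrium therefore always exists within that distance, so the condition $R\le\Delta/r$ loses no generality.

#### 1.1.2 Small gradients

Given only $\Delta$, the complexity of reaching $\|\nabla f\|\le r$ is of order $\sqrt{L\Delta}/r$. Given a *minimizer* within distance $R$, it is of order $\sqrt{LR/r}$. The lower bounds use quadratic functions [9, 14]. The upper bounds are due to Kim–Fessler [10] and Nesterov–Gasnikov–Guminov–Dvurechensky [15].

Under $(\mathcal A)$ with $\varepsilon=0$, these results leave a gap of $\sqrt{\Delta/(rR)}$ between the lower and upper bounds. Formula (1.1) closes it, and shows that neither bound was sharp. For general $K$, the composite method of Lee–Park–Ryu [12] yields the order $LR/\varepsilon$.

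For functions unbounded below, Sakabe [16] approximates the gradient of least norm by combinations of gradients, with squared error $O(N^{-2})$. A guarantee of order $N^{-4}$ for an arbitrary comparison point is recorded for the lemniscate method in [18, Section 3]. We therefore claim no novelty for Corollary 2.5, or for the first term of (1.1) taken alone. To our knowledge, both bounds for the second term are new, as is Theorem 4.1.

#### 1.1.3 Tools

Proximal problems with geometrically decreasing steps come from Allen-Zhu [5] and Lan–Ouyang–Zhang [11]. The use of chains in lower bounds is classical [9, 14]. The flat zones which hide them from randomized methods come from Woodworth–Srebro [17]. Inner and outer radii also govern rates when the set constrains $x$ rather than $\nabla f(x)$, see [13].

We use the following estimate for FISTA [8, Theorem 4.4], whose proof applies unchanged in our setting. Let $P$ be the sum of a convex function with $L$-Lipschitz gradient and a known proper lower semicontinuous convex function. If $x^*$ minimizes $P$, then $n\ge1$ iterations from any $x_0$, using one gradient each, give
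$$P(x_n)-P(x^*)\le2L\|x_0-x^*\|^2/n^2.\tag{1.2}$$

### 1.2 Contents

Section 2 develops the scheme behind all our upper bounds. Sections 3 and 4 treat isotropic and anisotropic friction. Section 5 gives examples and a comparison with (DRYGRAD). The appendix contains the lemma common to the lower bounds.

## 2 A proximal scheme with variable step

Fix a nonempty closed convex set $C$, and put $h(x)=f(x)+\sigma_C(-x)$. Then $\partial h(x)\subset\nabla f(x)-C$. For $t>0$, define
$$v_t(y)=\frac{y-\operatorname{prox}_{th}(y)}t,\qquad D(y,p)=h(y)+h^*(p)-\langle p,y\rangle\ge0,$$
$$\Phi(y,t,q)=\|v_t(y)\|^2+\tfrac12\|v_t(y)-q\|^2.$$
The vector $q$ is the algorithm's guess for $v_t(y)$. We write $t_j=4^j/L$.

The gradients need not be small, so we cannot afford to lose a constant factor in their norm. The potential $\Phi$ avoids this loss.

### 2.1 One stage

**Lemma 2.1.** *For all $y,p,q\in\mathcal H$ and $t>0$,*
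$$\Phi(y,t,q)\le\|p\|^2+\tfrac2tD(y,p)+\|p-q\|^2.$$

**Proof.** Let $v=v_t(y)$ and $x=y-tv$, so that $v\in\partial h(x)$. Adding $h(y)\ge h(x)+t\|v\|^2$ and $h^*(p)\ge\langle p,x\rangle-h(x)$ gives $D(y,p)\ge t\langle v,v-p\rangle$. Equivalently,
$$\|v\|^2+\|v-p\|^2\le\|p\|^2+\tfrac2tD(y,p).$$
Now use $\frac12\|v-q\|^2\le\|v-p\|^2+\|p-q\|^2$. ∎

A *stage* takes $(y,t,q)$ with $t=t_j$. It runs $32\cdot2^j$ iterations of FISTA on $P=h+\frac1{2t}\|\cdot-y\|^2$, starting from $y-tq$. Let $y^+$ be whichever of $y$ and the last iterate has the smaller value of $P$. Put $q^+=(y-y^+)/t$. In particular, $h(y^+)\le h(y)$.

**Lemma 2.2.** *Let $v=v_t(y)$ and $\mathcal E=\|v\|^2+\frac8tD(y^+,v)+\|q^+-v\|^2$. Then*
$$\max\{\Phi(y^+,t/4,q^+),\ \Phi(y,4t,q^+)\}\le\mathcal E\le\tfrac{31}{32}\|v\|^2+\tfrac1{32}\Phi(y,t,q).$$

**Proof.** Since $v\in\partial h(y-tv)$, expanding the square and applying (1.2) give
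$$D(y^+,v)+\tfrac t2\|q^+-v\|^2=P(y^+)-\min P\le\tfrac t{512}\|q-v\|^2.$$
Hence $\mathcal E\le\|v\|^2+\frac1{64}\|q-v\|^2$, which is the last inequality. Lemma 2.1 with $p=v$ gives $\Phi(y^+,t/4,q^+)\le\mathcal E$.

Let $v'=v_{4t}(y)$. Monotonicity of $\partial h$ gives $\langle v'-v,4v'-v\rangle\le0$, that is,
$$3\|v'\|^2+5\|v'-v\|^2\le3\|v\|^2.$$
Thus $\Phi(y,4t,q^+)\le\|v'\|^2+\|v'-v\|^2+\|v-q^+\|^2\le\mathcal E$. ∎

### 2.2 Decreasing and increasing the step

**Proposition 2.3.** *Given $y\in\operatorname{dom}h$, $q\in\mathcal H$ and an integer $J\ge0$, one can compute with $O(2^J)$ calls a point $x$ such that*
$$h(x)\le h(y),\qquad\operatorname{dist}^2(\nabla f(x),C)\le\Phi(y,t_J,q).$$

**Proof.** Run stages with steps $t_J,\dots,t_0$, replacing $(y,q)$ by $(y^+,q^+)$ each time. By Lemma 2.2, $\Phi$ does not increase. The output $y'$ of the last stage and the vector $v$ of that stage satisfy
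$$\|v\|^2+8LD(y',v)\le\Phi(y,t_J,q).$$

Obtain $x$ from $y'$ by one proximal-gradient step for $h$, with step $1/L$. Put $G=L(y'-x)$ and $w=G+\nabla f(x)-\nabla f(y')\in\partial h(x)$. Smoothness and convexity give
$$f(y')\ge f(x)+\langle\nabla f(x),y'-x\rangle+\tfrac1{2L}\|G-w\|^2.$$
Adding the subgradient inequality for $h-f$, we obtain
$$2L\big(h(y')-h(x)\big)\ge2\langle w,G\rangle+\|G-w\|^2=\|w\|^2+\|G\|^2.$$
So $h(x)\le h(y')\le h(y)$. Moreover, $D(y',v)\ge h(y')-h(x)-\langle v,G\rangle/L$. Therefore
$$\|v\|^2+2LD(y',v)\ge\|w\|^2+\|G-v\|^2\ge\operatorname{dist}^2(\nabla f(x),C).\qquad∎$$

**Proposition 2.4.** *Let $A\ge\operatorname{dist}^2(\bar g,C)$ and $M\ge L^2R^2/16$. Suppose that $\|v_{t_j}(0)\|^2\le A+16^{-j}M$ for $0\le j<J$. Then $O(2^J)$ calls produce $x$ with*
$$h(x)\le h(0),\qquad\operatorname{dist}^2(\nabla f(x),C)\le A+32\cdot16^{-J}M.$$

**Proof.** Put $q_0=(I-\operatorname{proj}_C)\nabla f(0)$ and $p=(I-\operatorname{proj}_C)\bar g$, so that $\|q_0-p\|\le LR$. The inequality
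$$h(x)\ge f(\bar x)-\langle\bar g,\bar x\rangle+\langle p,x\rangle$$
gives $D(0,p)\le f(0)-f(\bar x)+\langle\bar g,\bar x\rangle\le LR^2/2$. By Lemma 2.1, $\Phi(0,t_0,q_0)\le A+2L^2R^2\le A+32M$.

Let $q_{j+1}$ be the guess returned by the stage $(0,t_j,q_j)$, and put $e_j=\Phi(0,t_j,q_j)-A$. Lemma 2.2 gives $e_{j+1}\le16^{-j}M+e_j/32$. By induction, $e_j\le32\cdot16^{-j}M$. Apply Proposition 2.3 to $(0,t_J,q_J)$. ∎

**Corollary 2.5.** *If $K=r\mathbb B$, then $O(2^J)$ calls produce $z$ with $f(z)\le f(0)$ and $\|\nabla f(z)\|^2\le r^2+32R^2/t_J^2$.*

**Proof.** Take $C=\{0\}$. For $v=v_t(0)=\nabla f(-tv)$, monotonicity gives $t\langle v,v-\bar g\rangle\le R\|v-\bar g\|$. Expanding and using Young's inequality, we get $\|v\|^2\le\|\bar g\|^2+R^2/t^2$. Take $A=r^2$ and $M=L^2R^2$. ∎

## 3 Isotropic friction: the complexity of reaching the threshold

**Theorem 3.1.** *Let $K=r\mathbb B$, $0\le\varepsilon\le r$ and $0<rR\le\Delta<\infty$. With $\Theta$ and $\lambda$ as in (1.1), the following properties hold.*

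*(i) $N_K(\varepsilon)\ge\lfloor\Theta/13\rfloor$.*

*(ii) $N_K(\varepsilon)=O(1+\Theta+\ln\lambda)$.*

*(iii) If $LR\ge r$, then $1+N_K(\varepsilon)\asymp\Theta$.*

### 3.1 The lower bound

The hard function is a constant slope coupled to a hidden chain of springs. Moving down the slope pulls the end of the chain at an exponential rate. The tension reduces the gradient along the slope. However, until the whole chain is found, it creates a transverse gradient which outweighs this gain.

**Proof of (i).** By rescaling $f$ and $x$, assume $r=1$ and $L=4$. Let $m=\lfloor\Theta/13\rfloor$, which we may take to be positive. Then $10m^2\sqrt\varepsilon\le R$ and $40m^2\lambda\le\Delta$. Set
$$w=\min\Big\{1,\frac R{10m^2}\Big\},\qquad Y=3\sqrt m,\qquad E_0=5wm^{3/2},\qquad\delta=\frac{E_0}{2m}.$$
Thus $w\ge\sqrt\varepsilon$ and $1/w\le\Delta/R$. Define
$$H(\tau)=\int_0^\tau\min\{\sigma_+,Y\}\,d\sigma,\qquad E(s)=E_0+\int_{-\infty}^s\min\Big\{\frac{E_0}{8m^2}\exp\Big(\frac\sigma{8m^2}\Big),\frac1Y\Big\}d\sigma.$$
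Both functions are convex and nondecreasing. We have $E\ge E_0$, $E(0)\le2E_0$, and
$$E'\le\min\Big\{\frac E{8m^2},\frac1Y\Big\},\qquad E''\le\frac1{8m^2Y}\quad\text{a.e.}\tag{3.1}$$
Moreover, $E'(s)=1/Y$ for $s\ge s_*:=8m^2\ln(1/w)$.

For orthonormal vectors $u_0,\dots,u_m$, write $s=\langle u_0,x\rangle$, $x_i=\langle u_i,x\rangle$ and $x_{m+1}=0$. Let
$$f(x)=-s+H\big(E(s)-x_1\big)+\sum_{i=1}^mH(x_i-x_{i+1}-\delta).\tag{3.2}$$
Denote by $y_0,\dots,y_m\in[0,Y]$ the values of $H'$ at these $m+1$ arguments. Then
$$\nabla f(x)=\big(E'(s)y_0-1\big)u_0+\sum_{i=1}^m(y_i-y_{i-1})u_i.\tag{3.3}$$

*a) Convexity and smoothness.* The function $f$ is convex, and its gradient is locally Lipschitz. Consider a line whose direction $d$ has coordinates $d_0,\dots,d_m$, and put $d_{m+1}=0$. By (3.1), the second derivative of $f$ along it is almost everywhere at most
$$\frac{d_0^2}{8m^2}+(E'd_0-d_1)^2+\sum_{i=1}^m(d_i-d_{i+1})^2\le4\|d\|^2.$$
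So $\nabla f$ is $4$-Lipschitz.

*b) The gap.* We have $f(0)\le2YE_0\le30m^2$. From $H(\tau)\ge Y\tau-Y^2/2$,
$$f(x)\ge-s+Y\big(E(s)-m\delta\big)-9m^2\ge-s+(s-s_*)_+-9m^2\ge-s_*-9m^2.$$
Hence $f(0)-\inf f\le39m^2(1+\ln(1/w))\le39m^2\lambda\le\Delta$.

*c) A nearby equilibrium.* Take $s=0$, and choose $x_1,\dots,x_m$ so that all arguments of $H$ equal $(E(0)-m\delta)/(m+1)$. Then $0\le x_i\le2E_0$, so this point has norm at most $2E_0\sqrt m=10wm^2\le R$. All the $y_i$ are equal, and $0\le E'y_0\le1$. By (3.3), the gradient has norm at most $1$.

Thus $(\mathcal A)$ holds for every choice of the vectors $u_i$.

*d) Every point with $x_m<\delta$ fails.* At such a point $y_m=0$. With $y=\max_iy_i$, the Cauchy–Schwarz inequality gives $\sum(y_i-y_{i-1})^2\ge y^2/m$. If $y=Y$, then $\|\nabla f(x)\|\ge3>1+\varepsilon$.

If $y<Y$, each argument of $H$ is at most $y$. Summing the first $m$ arguments gives $E(s)-m\delta\le my$, and therefore $E(s)\le2my$. By (3.1), $2E'(s)y_0\le y^2/(2m)$. Consequently,
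$$\|\nabla f(x)\|^2\ge1+\frac{y^2}{2m}\ge1+\frac{E_0^2}{8m^3}=1+\frac{25}8w^2>(1+\varepsilon)^2.$$

Finally, fix $u_0$ and apply Lemma A.1 with $\gamma=0$ to an orthonormal system in $u_0^\perp$. For any method making $m-1$ calls, we can choose $u_1,\dots,u_m$ so that its output has $x_m<\delta$ with probability at least $3/4$. ∎

### 3.2 The matching algorithm

After Corollary 2.5, only a small excess $\xi$ remains in the squared gradient norm. Since $f$ is bounded below, it must eventually leave its tangent along the descent ray. We locate a place where a regularized version of this deviation grows quickly, and remove the excess there.

**Proof of (ii) and (iii).** For $\varepsilon>0$, Corollary 2.5 gives
$$N_K(\varepsilon)=O\big(1+\sqrt{LR}/(r\varepsilon)^{1/4}\big).$$
It suffices to prove
$$N_K(0)=O\Big(1+\frac{\sqrt{L\Delta}}{r\sqrt\lambda}+\ln\lambda\Big).\tag{3.4}$$
Indeed, if $LR\ge r$, then $L\Delta/(r^2\lambda)\ge\exp(\lambda-1)/\lambda$. In that case $\Theta\ge1$, and the middle term of (3.4) absorbs the other two.

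Take $C=\{0\}$. Let $J\ge0$ be the least integer with $t:=t_J\ge1000\Delta/(r^2\lambda)$. If $\lambda\le500$, Lemma 2.1 with $p=0$ gives $\Phi(0,t,0)\le2\Delta/t\le r^2$, and Proposition 2.3 concludes. Assume now that $\lambda>500$.

*a) Approaching the threshold.* Compute $z$ by Corollary 2.5. Put $p=\nabla f(z)$ and $\xi=32R^2/t^2$. We may assume $r^2<\|p\|^2\le r^2+\xi$. Define
$$F(x)=f(z+x)-f(z)-\langle p,x\rangle\ge0,$$
$$F_t(x)=\min_{x'}\Big\{F(x')+\frac{\|x'-x\|^2}{2t}\Big\},\qquad\varphi(s)=F_t(-sp).$$
The function $\varphi$ is convex, differentiable and nonnegative, with $\varphi(0)=0$. Since $f(z)\le f(0)$, we have $F(x)\ge-\Delta-\langle p,x\rangle$. It follows that
$$\varphi(s)\ge(s-t/2)\|p\|^2-\Delta.$$

Put
$$\omega_k=\log_2\Big(1+\frac{\varphi(kt/4)}{\xi t}\Big).$$
Let $n=2^I$ be the least power of two with $n\ge4\Delta/(r^2t)+6$. Then $n\le\lambda/125+12$ and $\varphi(nt/4)\ge tr^2$. Also,
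$$rt/R\ge1000\exp(\lambda-1)/\lambda\ge300\exp(\lambda/2).$$
Hence
$$\omega_n-\omega_0\ge2\log_2(rt/R)-5\ge\lambda\ge17n.\tag{3.5}$$

*b) Bisection with increasing precision.* We find $k$ with $\omega_{k+1}-\omega_k\ge2$.

Because $F\ge0$, the minimizer $x^*$ defining $F_t(x)$ satisfies $\|x-x^*\|^2\le2tF_t(x)$. By (1.2), $\lceil2^{J+1-i}\rceil$ iterations of FISTA from $x$ give an objective value between $F_t(x)$ and $(1+4^i)F_t(x)$. At this cost we can estimate any $\omega_k$ from above, with error at most $2i+1$.

Start with the interval $[0,n]$. Given an interval of length $2^i$ with $i\ge1$, estimate $\omega$ in this way at its endpoints and midpoint. Keep the half with the larger estimated increment.

The true increment on this half is at least half the previous increment, minus $\frac32(2i+1)$. The average slope therefore decreases by at most $3(2i+1)2^{-i}$. These losses sum to at most $15$. By (3.5), the final unit interval has increment at least $2$. The search uses at most
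$$\sum_{i=1}^I3(2^{J+1-i}+2)=O(2^J+\ln\lambda)$$
calls.

*c) Crossing the threshold.* Let $s=(k+1)t/4$. Then $\varphi(s)\ge3\xi t+4\varphi(s-t/4)$. Convexity gives $\varphi'(s)\ge3\varphi(s)/t$.

Put $G=\nabla F_t(-sp)$. We have $\langle G,p\rangle=-\varphi'(s)$ and $\|G\|^2\le2\varphi(s)/t$. The gradient of $f$ at $z-sp-tG$ is $p+G$. So the point $y=z-sp+tp$, which is known to the algorithm, satisfies $v_t(y)=p+G$. Therefore
$$\Phi(y,t,p)=\|p\|^2-2\varphi'(s)+\tfrac32\|G\|^2\le\|p\|^2-3\varphi(s)/t\le\|p\|^2-\xi\le r^2.$$
Proposition 2.3 now gives an exact equilibrium with $O(2^J)$ further calls. This proves (3.4). ∎

### 3.3 The quadratic case

Quadratic functions cannot replace (3.2) in the lower bound. For them, the exponent $1/2$ of $\Delta/(rR)$ drops to at most $1/6$.

**Proposition 3.2.** *Under the assumptions of Theorem 3.1, if $f$ is quadratic, an exact equilibrium can be computed with $O\big(1+\sqrt{LR/r}\,(\Delta/(rR))^{1/6}\big)$ calls.*

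**Proof.** Choose the least $J\ge0$ with $t=t_J\ge12(R^2\Delta/r^4)^{1/3}$. Then $t\ge12R/r$. Define $z,p,\xi$ as above, and assume $\|p\|>r$.

Let $\nu$ be the spectral measure of the Hessian associated with $p$. Its mass is $\|p\|^2$, and $\int\sigma^{-1}d\nu(\sigma)=2(f(z)-\inf f)\le2\Delta$. By the Cauchy–Schwarz inequality,
$$\|p\|^2-\Phi(z,t,p)=\int\frac{2t\sigma+t^2\sigma^2/2}{(1+t\sigma)^2}d\nu\ge\frac12\int\frac{t\sigma}{1+t\sigma}d\nu\ge\frac{r^4}{2(r^2+2\Delta/t)}\ge\xi.$$
Apply Proposition 2.3. ∎

## 4 Anisotropic friction: the role of the geometry

In this section and the next, $\Delta=\infty$ and $\varepsilon>0$.

Let $0\le a\le b\le\infty$ with $a$ finite, and let $\eta\ge0$. We say that $K$ *has radii $(a,b)$ up to $\eta$* if both of the following conditions hold.

- Each point of $K$ lies in a closed ball of radius $a$ contained in $K+\eta\mathbb B$.
- If $b<\infty$, then for each unit vector $n$ there is a point $\pi$ with $\langle n,\pi\rangle\le\sigma_K(n)+\eta$ and $K\subset\pi-bn+b\mathbb B$.

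The last inclusion means
$$\|k-\pi\|^2\le2b\langle n,\pi-k\rangle\qquad(k\in K).\tag{4.1}$$
For $\eta=0$, these are the usual rolling conditions. Put
$$\Psi(w,W)=\frac1w\sqrt{LR\,\min\{LR,\max(w,W)\}},$$
$$\Theta_{a,b}=\Psi\big(\sqrt{\varepsilon(a+\varepsilon)},\sqrt{\varepsilon(b+\varepsilon)}\big)=\min\left\{\frac{\sqrt{LR}\,(b+\varepsilon)^{1/4}}{\varepsilon^{1/4}(a+\varepsilon)^{1/2}},\ \frac{LR}{\sqrt{\varepsilon(a+\varepsilon)}}\right\}.$$

**Theorem 4.1.** *(i) If $K$ has radii $(a,b)$ up to $\varepsilon/6$, then $N_K(\varepsilon)=O(1+\Theta_{a,b})$.*

*(ii) Let $0\le a\le b<\infty$ and $b>0$. There is a bounded symmetric set $K$, with $0$ in its interior and radii $(a,b)$ up to $0$, such that $N_K(\varepsilon)\ge\lfloor\Theta_{a,b}/72\rfloor$ for all $\varepsilon,L,R>0$. When $a=b$, this set is the ball.*

### 4.1 The upper bound

**Proof of (i).** Enlarge the balls in the definition by $\varepsilon/6$. Then $K$ has radii $a'=a+\varepsilon/6$ and $b'=b+\varepsilon/6$ up to $\eta=\varepsilon/3$. We use Section 2 with the closed convex set
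$$C=\{c:\ c+a'\mathbb B\subset K+\eta\mathbb B\}.$$
It satisfies $K\subset C+a'\mathbb B\subset K+\eta\mathbb B$. We claim that
$$\|v_t(0)\|^2\le(a'+\eta)^2+\zeta(t),\qquad\zeta(t):=\min\Big\{\frac{LR^2}{2t},\frac{80b'R^2}{a't^2}\Big\}.\tag{4.2}$$

Let $v=v_t(0)$, $g=\nabla f(-tv)$ and $d=\|v\|-a'$. We may assume $d\ge\eta$. Put $n=v/\|v\|$. The optimality condition says that $g-v$ maximizes $\langle n,\cdot\rangle$ on $C$. Hence $g'=g-dn$ belongs to $K+\eta\mathbb B$, and $\sigma_K(n)\le\langle n,g'\rangle$. In particular, $\beta:=\langle n,g-\bar g\rangle\ge d$.

Cocoercivity of $\nabla f$ gives
$$t\|v\|\beta+\tfrac1L\|g-\bar g\|^2\le R\|g-\bar g\|.\tag{4.3}$$
Thus $t\|v\|d\le LR^2/4$.

If $b<\infty$, apply (4.1), with radius $b'$, to $k=\operatorname{proj}_K(g')$ and to $\bar g$. We have $\langle n,\pi-k\rangle\le2\eta\le2\beta$ and $\langle n,\pi-\bar g\rangle\le\eta+\beta-d\le\beta$. Therefore
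$$\|g-\bar g\|\le d+\eta+2\sqrt{b'\beta}+\sqrt{2b'\beta}\le2\beta+4\sqrt{b'\beta}.$$
By (4.3), $t\|v\|\le R(2+4\sqrt{b'/d})$, and so
$$t^2\|v\|d\le R^2(8d+32b')/\|v\|\le40R^2b'/a'.$$
Since $\|v\|^2-a'^2\le2\|v\|d$, claim (4.2) follows.

The sequence $16^j\zeta(t_j)$ is nondecreasing and at least $L^2R^2/2$. Proposition 2.4, with $M=16^J\zeta(t_J)$, gives
$$\operatorname{dist}^2(\nabla f(x),C)\le(a'+\eta)^2+32\zeta(t_J).$$
Now $a'\eta\ge\varepsilon(a+\varepsilon)/18$ and $b'/a'\le6(b+\varepsilon)/(a+\varepsilon)$. So $32\zeta(t_J)\le2a'\eta$ once $2^J\ge20\Theta_{a,b}$. Then $\operatorname{dist}(\nabla f(x),C)\le a'+2\eta$, whence $\operatorname{dist}(\nabla f(x),K)\le3\eta=\varepsilon$. ∎

### 4.2 The lower bound

The next proposition applies whenever $K$ is, near one point, narrow in many directions and wide in many others.

**Proposition 4.2.** *Let $c\in\mathcal H$, $w>0$ and $W\ge0$, and let $m$ be an integer with $1\le m\le\Psi(w,W)/12$. Let $\mathcal U,\mathcal V_1,\dots,\mathcal V_m$ be disjoint infinite subsets of an orthonormal system. Write $U=\operatorname{span}\mathcal U$ and $V=\operatorname{span}\bigcup_i\mathcal V_i$. Suppose that*

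*(a) $c+\frac\tau{\sqrt m}\sum_iv_i\in K$ whenever $0\le\tau\le W$ and $v_i\in\mathcal V_i$;*

*(b) $\operatorname{dist}(c+u+v,K)>\varepsilon$ whenever $u\in U$, $\|u\|\ge w$ and $v\in V$.*

*Then $N_K(\varepsilon)\ge m$.*

**Proof.** Put $y_0=w\sqrt m$ and $\delta=6y_0/L$. For $\gamma\in[0,1]$ and the linear forms $\ell_i$ of Lemma A.1, let
$$f(x)=\langle c-y_0u_1,x\rangle+\frac L{12}\sum_{i=1}^m(\ell_i(x)-\delta)_+^2.$$
This function is convex. Its gradient is $5L/6$-Lipschitz, because $\sum\ell_i(x)^2\le5\|x\|^2$. With $y_i=\frac L6(\ell_i(x)-\delta)_+$,
$$\nabla f(x)=c+\sum_{i=1}^m(y_i-y_{i-1})u_i+\gamma\sum_{i=1}^my_iv_i.$$

We exhibit an equilibrium at which every $\ell_i$ equals $2\delta$, so that every $y_i$ equals $y_0$.

- If $W\ge w$, take $\gamma=12wm/(LR)\le1$ and $\bar x=(2\delta/\gamma)\sum v_i$. Then $\|\bar x\|=R$, and (a) applies with $\tau=\gamma wm\le W$.
- If $W<w$, take $\gamma=0$ and $\bar x=2\delta\sum(m+1-i)u_i$. Then $\|\bar x\|\le12wm^2/L\le R$ and $\nabla f(\bar x)=c\in K$.

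Given a method making $m-1$ calls, choose the vectors by Lemma A.1. With probability at least $3/4$, its output has $y_m=0$. Then $\sum(y_i-y_{i-1})^2\ge y_0^2/m=w^2$, and the method fails by (b).

It remains to make $f$ bounded below. Choose $R'>R$ so that, with probability at least $7/8$, the queries and the output all have norm less than $R'$. Add $\frac L{12}\operatorname{dist}^2(\cdot,R'\mathbb B)$ to $f$. The new function is coercive and satisfies $(\mathcal A)$. The method fails on it with probability at least $5/8$. ∎

**Proof of Theorem 4.1(ii).** Split $\mathcal H=\mathbb Ru_0\oplus\mathcal H_1\oplus\mathcal H_2$ orthogonally, with $\|u_0\|=1$ and both subspaces infinite-dimensional. Let $\Pi$ be the projection onto $\mathcal H_1$. With $\rho=(b-a)/2$, set
$$S=\{x:\ \|x\|^2+2\rho\|\Pi x\|\le\rho^2\},\qquad K=S+a\mathbb B.$$

Suppose $\rho>0$, and let $k$ maximize $\langle n,\cdot\rangle$ on $S$. The function defining $S$ has a subgradient at $k$ in direction $n$, of norm at most $4\rho$. Strong convexity gives $\|x-k\|^2\le4\rho\langle n,k-x\rangle$ on $S$. Thus $S$ has outer radius $2\rho$, and $K$ has radii $(a,b)$. This is also true when $\rho=0$.

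Take $\mathcal U\subset\mathcal H_1$ and $\mathcal V_i\subset\mathcal H_2$. The set $K$ contains the centered ball of $\mathcal H_1^\perp$ of radius $\varrho=(a+b)/2$. So (a) holds for $c=(\varrho-\varepsilon)_+u_0$, with $W=\sqrt{\varepsilon\varrho}$ if $\varrho\ge\varepsilon$, and $W=0$ otherwise.

For (b), take $w=4\sqrt{\varepsilon(a+\varepsilon)}$. Define $\theta\in(0,\pi/4]$ by $\sin^2\theta=\varepsilon/(2(a+\varepsilon))$, and put $n=\cos\theta\,u_0+\sin\theta\,u/\|u\|$. On $S$ we have $\langle u_0,x\rangle+\|\Pi x\|\le\rho$, because $2\rho\langle u_0,x\rangle\le\|x\|^2+\rho^2$. Hence $\sigma_K(n)\le\rho\cos\theta+a$, and
$$\operatorname{dist}(c+u+v,K)\ge\|u\|\sin\theta-a(1-\cos\theta)-\varepsilon\ge\big(2\sqrt2-\tfrac32\big)\varepsilon>\varepsilon.$$

In both cases $\max(w,W)\ge\frac12\sqrt{\varepsilon(b+\varepsilon)}$. Thus $\Psi(w,W)\ge\Theta_{a,b}/6$, and Proposition 4.2 concludes. ∎

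## 5 Examples and comparison with (DRYGRAD)

### 5.1 Particular friction laws

We use the following observation. Let $k$ maximize $\langle n,\cdot\rangle$ on $K$, and suppose that
$$\|x\|^2\le B(\eta-\langle n,x\rangle)\quad\text{whenever }k+x\in K.\tag{5.1}$$
Then (4.1) holds with $\pi=k+\eta n$ and $b=B+\eta$, since $\|x-\eta n\|^2\le2\|x\|^2+2\eta^2$.

**Example 5.1 (every exponent in $[1/4,1]$ occurs).** Let $1\le p\le2\le q\le\infty$. On $\mathbb R\times\mathcal H_1\times\mathcal H_2$, take $K=\{Q\le1\}$, where
$$Q(s,u,v)=s^2+\|u\|^2+\|u\|^p+\|v\|^q.$$
For $q=\infty$, replace the last term by $(\|v\|-1)_+^2$. The associated friction potential is an equivalent norm. With constants depending on $p,q,L,R$, we have
$$N_K(\varepsilon)\asymp\varepsilon^{-\frac1p+\frac1{2q}}\qquad(\varepsilon\to0).$$

*Upper bound.* At $k\in\partial K$, the subgradients $j$ of $Q$ generate the outer normals. Their norms lie between two positive constants, since $K$ is bounded and $\langle j,k\rangle\ge1$. The standard inequalities for powers of a Hilbert norm give a constant $A$ such that
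$$Q(k+x)\le1+\langle j,x\rangle+A\|x\|^p\quad(\|x\|\le2),$$
$$\|x\|^q\le-A\langle j,x\rangle\quad(k+x\in K,\ q<\infty).$$

Suppose that $k+x$ lies in the ball of radius $a\le1$ centered at $k-aj/\|j\|$. Then $\langle j,x\rangle\le-\|j\|\|x\|^2/(2a)$. So $Q\le1+O(a^{p/(2-p)})$ on this ball if $p<2$. If $p=2$, then $Q\le1$ on it for a small fixed $a$.

Since $z/Q(z)\in K$ whenever $Q(z)>1$, this ball lies in $K+\frac\varepsilon6\mathbb B$ for some $a\asymp\varepsilon^{2/p-1}$. The inner condition passes from $\partial K$ to $K$ by convexity. The second inequality, or boundedness if $q=\infty$, gives (5.1) with $\eta=\varepsilon/6$ and $B\asymp\varepsilon^{2/q-1}$. Theorem 4.1(i) applies.

*Lower bound.* For $\varepsilon\le1/2$, take $c=(1-\varepsilon,0,0)$. Condition (a) holds with $W=\varepsilon^{1/q}$. A point $(s',u',v')\in K$ within $\varepsilon$ of $c+u+v$ has $s'\ge1-2\varepsilon$, hence $\|u'\|^p\le4\varepsilon$. So (b) holds with $w=6\varepsilon^{1/p}$, and Proposition 4.2 applies.

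**Example 5.2 (pointwise Coulomb friction).** Let $\mathcal H=L^2(0,1)$ and $\phi=r\|\cdot\|_{L^p}$ with $1\le p<2$. The case $p=1$ is Coulomb friction along a string. Here $K$ is the ball of radius $r$ in $L^q$, where $1/p+1/q=1$. For $\varepsilon\le r\le LR$,
$$1+N_K(\varepsilon)\asymp\sqrt{LRr}/\varepsilon.$$
So the exponent jumps from $1/4$ at $p=2$ to $1$ for every $p<2$.

For the upper bound, $K\subset r\mathbb B$, so (5.1) holds with $B=4r^2/\eta$. Apply Theorem 4.1(i) with $a=0$.

For the lower bound, take $c=0$. Let $\mathcal U$ be supported in $(0,\kappa)$, where $\kappa\le1/2$ and $r\kappa^{1/2-1/q}\le\varepsilon/2$. Divide $(1/2,1)$ into $m$ equal intervals, and let $\mathcal V_i$ consist of the normalized Rademacher functions of the $i$-th interval. Hölder's inequality gives (b) with $w=2\varepsilon$. Since $|\sum v_i|\le\sqrt{2m}$ pointwise, (a) holds with $W=r/2$.

### 5.2 The worst case of the continuous dynamic

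**Proposition 5.3.** *Let $K=r\mathbb B$, and let $z$ solve (DRYGRAD) with $z(0)=0$. Put*
$$d(t)=\operatorname{dist}(\nabla f(z(t)),K),\qquad\mu=\sqrt{\varepsilon(2r+\varepsilon)},\qquad T=\frac{R(r+\varepsilon)}{\varepsilon\mu}.$$
*Under $(\mathcal A)$, $d(t)\le\varepsilon$ for $t\ge T$. If $\mu<LR$, some $f$ satisfying $(\mathcal A)$ has $d(t)=\varepsilon$ for $0\le t\le(1-\mu/(LR))T$.*

**Proof.** The equation reads $\dot z=-\frac d{r+d}\nabla f(z)$. Thus $z(t)=Z(\tau(t))$, where $Z$ is the gradient flow from $0$ and $\dot\tau=d/(r+d)$. The quantity $\|\nabla f(Z(\tau))\|^2$ is nonincreasing. By [6, Theorem 4.3.2], it is at most $\|\nabla f(\bar x)\|^2+\|\bar x\|^2/\tau^2$. If $d(t)>\varepsilon$, it follows that $t\varepsilon/(r+\varepsilon)\le\tau(t)<R/\mu$, so $t<T$.

For the example, let $H_\mu$ be the even function with $H_\mu(0)=0$ and $H_\mu'(s)=\min\{Ls,\mu\}$ for $s\ge0$. Take $f(x)=H_r(x_1-M)+H_\mu(x_2-R)$ with $M$ large. The point $(0,R)$ is an equilibrium. Along the trajectory, the gradient equals $(-r,-\mu)$ until $x_2=R-\mu/L$, which takes the stated time. ∎

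**Remark 5.4.** Under the time scaling $t\asymp s^2$ of [1], the worst-case time is $s\asymp\sqrt R\,r^{1/4}\varepsilon^{-3/4}$ as $\varepsilon\to0$. If a gradient step is counted as time $1/\sqrt L$, as is customary, this is the third line of our table rather than the first. Our scheme gains by removing the isotropic part of the friction.

Moreover, the vector field of (DRYGRAD) is Lipschitz and vanishes at equilibria. By uniqueness, a nonconstant trajectory never reaches one. So the finite-time alternative in [1, Theorem 2.1(iv)] does not occur.

## 6 Conclusion, perspective

For isotropic friction with $LR\ge r$, Theorem 3.1 determines the cost of reaching the threshold up to universal constants. For anisotropic friction, Theorem 4.1 is sharp over each class of sets with given radii, but need not be sharp for every individual set. These are worst-case statements. The hard function depends on the parameters and on the method, so faster asymptotic convergence for a fixed $f$ remains possible.

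Two questions are left open. We do not know whether the additive term $\ln\lambda$ is necessary when $LR<r$. Nor have we determined the anisotropic complexity when a finite bound $\Delta$ is given.

## A Auxiliary results

Let $\mathcal U,\mathcal V_1,\dots,\mathcal V_m$ be disjoint infinite subsets of an orthonormal system. Fix $\gamma\in[0,1]$ and $\delta>0$. For distinct $u_1,\dots,u_m\in\mathcal U$ and for $v_i\in\mathcal V_i$, put $u_{m+1}=0$ and
$$\ell_i(x)=\langle u_i-u_{i+1}+\gamma v_i,x\rangle.$$

**Lemma A.1.** *Let $f=f_1+\sum_{i=1}^mH(\ell_i-\delta)$. Assume that $f_1$ and $H$ are of class $\mathcal C^1$, that $H$ vanishes on $(-\infty,0]$, and that $f_1$ depends on the chosen vectors only through $u_1$. For any method making $m-1$ calls, the vectors can be chosen so that its output $X$ satisfies $\ell_m(X)<\delta$ with probability at least $3/4$.*

**Proof.** The function $f_k=f_1+\sum_{i<k}H(\ell_i-\delta)$ involves only vectors of index at most $k$. Consider the fictitious run in which the $k$-th call is answered using $f_k$. Denote its queries by $X_1,\dots,X_{m-1}$ and its output by $X_m$. Then $X_k$ depends only on the random seed and on vectors of index less than $k$.

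Choose the pairs $(u_k,v_k)$ successively. By Bessel's inequality, the coefficients of a random vector along an orthonormal sequence tend to zero almost surely, hence in probability. We can therefore choose $(u_k,v_k)$, independently of the seed, so that with probability at least $1-1/(4m)$,
$$|\langle u_k,X_j\rangle|<\delta/3,\qquad|\langle v_k,X_j\rangle|<\delta/3\qquad(j\le k).$$
With probability at least $3/4$, all these events occur. Then $\ell_i(X_k)<\delta$ for $i\ge k$, so $f=f_k$ near $X_k$. By induction, the true run coincides with the fictitious one. ∎

**Remark A.2.** For a deterministic method and $\gamma=0$, one can choose $u_k$ exactly orthogonal to $X_1,\dots,X_k$ and to the earlier vectors. For such methods, Theorem 3.1(i) therefore holds in every dimension at least $2\lfloor\Theta/13\rfloor+1$.
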